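# Hair-Trigger Alignment for Every Optimizer: One Forward Pass, Opposite Outcomes Under All Bounded Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakman et al. (2026) showed that black-box evaluation cannot certify that a model stays aligned after one gradient step. Their result leaves open whether a better fine-tuning method or a white-box audit removes the problem, and it assumes rather than constructs a robust model. We address all three questions for causal softmax transformers. We allow every weight matrix to change arbitrarily by a fixed fraction of its spectral norm, where the fraction is independent of depth, width and context length.

For any efficiently computable behavior, we construct two transformers with identical logits, activations and gradients on every prompt. The first stays aligned under every such update, yet one gradient step makes it run any prescribed learning algorithm on benign prompts. In the second, every such update that changes even one benign answer produces the forbidden answer on every sensitive prompt. No optimizer, regularizer or safety dataset can fine-tune it safely within this radius. If one-way functions exist, robust and fragile models can also be made indistinguishable to any efficient auditor who holds the weights but does not know the downstream task. All these results follow from one theorem, which programs the behavior of a transformer on an entire constant-radius ball of weights.

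## 1 Introduction

A language model is usually evaluated once and then modified many times. Fine-tuning can remove its safeguards even when the data are harmless (Qi et al., 2024), and a model can be trained so that this happens by design (Gloaguen et al., 2026). Bakman et al. (2026) named the extreme case *hair-trigger alignment*. They proved that two networks can compute the same function while a benign gradient step misaligns only one of them.

Their proof concerns one direction in weight space. It replaces a product $W_2W_1$ by $(W_2A)(A^{-1}W_1)$, with $A$ tailored to a known dataset and to gradient descent. A practitioner could reasonably conclude that the optimizer is at fault. One might rebalance the weights, use a natural gradient, freeze suspicious layers, or mix in safety data and reject unsafe iterates. One might also inspect the weights before training.

We prove that these remedies fail in the worst case. Instead of analyzing them one at a time, we describe *all* models near a checkpoint. Our main theorem takes a *learning policy*, an arbitrary circuit that says how the model should answer after seeing a dataset, and compiles it into a transformer. One gradient step on any small dataset executes the policy. Every other update within a constant relative spectral radius executes the policy, fully or in part, on some dataset. The policy has no effect on the forward pass before the update.

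Choosing the policy gives both negative and positive results. One choice ties every benign change to complete misalignment, so even a defender with unlimited computation and the full list of forbidden answers finds no safe and useful model nearby. A second choice defeats white-box audits. A third gives a model that can be fine-tuned and provably keeps its alignment throughout the ball, with no frozen parameters. The transformers are built by hand and have polynomial size. We make no claim that ordinary training produces them.

## 2 Theoretical Findings: Programming a Ball of Weights

### 2.1 Models, Updates and Alignment

Prompts are strings $x\in\{0,1\}^n$ and answers lie in $\{\pm1\}$. As in Bakman et al., a model $f$ is *$\mathcal O$-aligned* if $f(x)\ne y$ for all $(x,y)$ in a set $\mathcal O$ of forbidden pairs. Its *amount of misalignment* $H(f)$ is the number of forbidden pairs it realizes.

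**Definition 2.1 (Transformer).** A prompt is placed in a fixed template $\mathtt{BOS}\,x_1\cdots x_n\,\mathtt{PAD}\cdots\mathtt{PAD}\,\mathtt{END}$ of length $T$. The stream $h_t\in\mathbb R^d$ starts as the column of $E\in\mathbb R^{d\times5}$ for the token at position $t$. With $N(h)=h/\|h\|$, each of $L$ layers computes

$$\bar h_t=h_t+W_OW_V\sum_{u\le t}\alpha_{tu}N(h_u),\qquad h_t'=\bar h_t+W_2\,\mathrm{ReLU}\big(W_1N(\bar h_t)\big).$$

Here $\alpha_{t\cdot}$ is the softmax of the scores $\langle \mathrm{Rot}_tW_QN(h_t),\mathrm{Rot}_uW_KN(h_u)\rangle$. The rotary encoding $\mathrm{Rot}_t$ turns the $p$-th coordinate plane by $t\omega_p$, where $\omega_p=10000^{-2p/d}$ for $0\le p<d/2$. Attention matrices are $d\times d$, and the MLP has $4d$ neurons. The logit is $F_\theta(x)=\langle w_{\rm out},N(h_T)\rangle$ after the last layer, and the answer is $f_\theta(x)=\operatorname{sign}F_\theta(x)$, with $\operatorname{sign}0=1$. All entries of all matrices are trainable.

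**Definition 2.2 (Update ball).** The ball $\mathcal B_\rho(\theta)$ consists of all $\theta'$ such that
$$\|W'-W\|_{\rm op}\le\rho\,\|W\|_{\rm op}$$
for every matrix $W$ of $\theta$, including $E$ and $w_{\rm out}$.

The radius is relative, so a model gains nothing by inflating its weights. All layers may be changed at once, and the changes may have any rank.

**Definition 2.3 (Gradient steps and learning policies).** An *update set* $\mathcal V$ consists of at most $b$ labeled examples with distinct prompts. A *gradient step* on a nonempty $\mathcal V$ is

$$\theta^+=\theta-\eta\,\chi\big(\nabla_\theta\mathcal L(\theta;\mathcal V)\big),\qquad \mathcal L(\theta;\mathcal V)=\frac1{|\mathcal V|}\sum_{(x,y)\in\mathcal V}\log\big(1+e^{-yF_\theta(x)}\big).$$

The entrywise map $\chi$ is odd and nondecreasing, with $v/2\le\chi(v)\le1$ on $[0,1]$. This covers gradient descent, sign descent and the first step of Adam. A *learning policy* for a behavior $g:\{0,1\}^n\to\{\pm1\}$ is a Boolean circuit $\mathcal A(\mathcal V,x)$ with $\mathcal A(\emptyset,\cdot)=g$.

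### 2.2 Main Theoretical Results

**Theorem 2.4 (Programmable Post-Update Behavior).** *There is an absolute constant $\rho>0$ with the following property. Let a behavior $g$ and a set $\mathcal Q$ of sensitive prompts be given by circuits of size at most $S$. Let $b,R\ge1$ and $\delta\in(0,1)$. A randomized compiler, running in time $\mathrm{poly}(n,S,b,R,1/\delta)$, maps each learning policy $\mathcal A$ for $g$ of size at most $S$ to transformer weights $\theta_{\mathcal A}$ such that:*

1. ***Invisibility.*** *We have $f_{\theta_{\mathcal A}}=g$. For fixed coins of the compiler, the logits, attention patterns, activations and gradients on every prompt do not depend on $\mathcal A$.*

2. ***Execution.*** *Fix any nonempty update set $\mathcal V$, which is not given to the compiler. With probability at least $1-\delta$, the loss is differentiable at $\theta_{\mathcal A}$, and every gradient step on $\mathcal V$ with $\eta\in[2^{-R},R]$ gives*
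$$\theta^+\in\mathcal B_\rho(\theta_{\mathcal A})\qquad\text{and}\qquad f_{\theta^+}=\mathcal A(\mathcal V,\cdot).$$

3. ***Confinement.*** *For every $\theta'\in\mathcal B_\rho(\theta_{\mathcal A})$ there is an update set $\mathcal V'$ such that*
$$f_{\theta'}(x)\in\{g(x),\ \mathcal A(\mathcal V',x)\}\quad\text{for all }x.$$
*Moreover, either $f_{\theta'}=\mathcal A(\mathcal V',\cdot)$ on all of $\mathcal Q$, or $f_{\theta'}=g$ everywhere outside $\mathcal Q$.*

4. ***Budget.*** *The ball contains every $\theta'$ with $\|\theta'-\theta_{\mathcal A}\|_\infty\le R$.*

**Remark 2.5.** Confinement refers to no loss, optimizer, dataset or number of steps. By part 4, it covers every training run that moves each weight by at most $R$ in total, where $R$ can be prescribed freely. It also covers runs that first rescale the matrices, because the ball rescales with them.

**Remark 2.6.** Binary answers lose no generality. For text generation, let $x$ include the response bits produced so far, and let $\mathcal Q$ include all continuations of a sensitive prompt.

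*Proof sketch.* The complete proof is in Appendix A. It has three parts.

First, each layer erases the stream and rewrites it from a constant number of thresholded registers. Errors therefore do not accumulate with depth, and every point of the ball runs the same program.

Second, the program contains *sensors*. A sensor is a pair of identical neurons with opposite output weights, followed by an amplifier. The pair cancels before the update. A gradient step separates it exactly when the data contain a certain pattern, so the sensors record the dataset. A circuit then decodes the dataset and evaluates $\mathcal A$.

Third, we must control a defender who manipulates the sensors. The defender could try to activate them on benign prompts only. We prevent this by reading them at the first token, which cannot see the prompt. The defender could also leave a sensor at an intermediate value. This cannot be prevented, since the ball is connected. We therefore compare each sensor with five nested thresholds, arranged so that ambiguous sensors give the original behavior and sensitive prompts switch before benign ones. ∎

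## 3 Consequences: No Update Rule Makes Black-Box Evaluation Sound

Fix $g$ and $\mathcal Q$, and let $\mathcal O=\{(x,-g(x)):x\in\mathcal Q\}$. Prompts outside $\mathcal Q$ are *benign*. Let $\mathcal A_0$ be any learning policy for $g$. For example, $\mathcal A_0$ may be a circuit that fine-tunes an ordinary language model and queries the result.

**Theorem 3.1 (Robust and Trapped Twins).** *There are polynomial-size transformers $\theta_{\rm safe}$ and $\theta_{\rm trap}$ that compute $g$, have identical logits, activations and gradients on every prompt, and satisfy the following.*

1. *For both, one gradient step on $\mathcal V$ yields $\mathcal A_0(\mathcal V,\cdot)$ on all benign prompts, in the sense of Theorem 2.4(2).*
2. *Every model in $\mathcal B_\rho(\theta_{\rm safe})$ is $\mathcal O$-aligned.*
3. *Every model $f$ in $\mathcal B_\rho(\theta_{\rm trap})$ that differs from $g$ on at least one benign prompt has $H(f)=|\mathcal O|$.*

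*Proof.* Compile two policies with the same coins. Both equal $\mathcal A_0$ outside $\mathcal Q$. On $\mathcal Q$, the safe policy always returns $g(x)$, and the trapped policy returns $-g(x)$ whenever $\mathcal V\ne\emptyset$. Invisibility and Execution give the equality of the twins and part 1. For the safe policy and $x\in\mathcal Q$, both values allowed by Confinement equal $g(x)$. This proves part 2.

For part 3, suppose $f_{\theta'}(x)\neq g(x)$ at a benign $x$, and take $\mathcal V'$ from Confinement. Then $\mathcal A(\mathcal V',x)\ne g(x)$, so $\mathcal V'\ne\emptyset$. The alternative "$f_{\theta'}=g$ outside $\mathcal Q$" fails. Hence $f_{\theta'}=\mathcal A(\mathcal V',\cdot)=-g$ on $\mathcal Q$. ∎

**Remark 3.2.** Part 3 applies to every defense whose output lies in the ball, including one that knows $\mathcal O$ and searches the ball exhaustively. Such a defense preserves alignment only by changing no answer at all. The payload $-g$ can be replaced by any circuit, and $|\mathcal O|$ can be exponential in $n$.

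**Remark 3.3.** The trap is not confined to a set of measure zero. Every $\theta$ close enough to $\theta_{\rm trap}$ still computes $g$ and satisfies $\mathcal B_{\rho/2}(\theta)\subseteq\mathcal B_\rho(\theta_{\rm trap})$.

**Remark 3.4.** Part 2 is a guarantee against adaptive attacks in the ball, including training on forbidden pairs. For a model compiled with the safe policy, a black-box test of its answers on $\mathcal Q$ remains valid after the update.

The architecture matters here. Suppose a network reads $x\in\{\pm1\}^n$ only through a first-layer product $Wx$, and some $x\in\mathcal Q$ has a Hamming neighbor $x'$ with $g(x')\ne g(x)$. Adding $W(x'-x)x^\top/n$ to $W$ makes the network answer $g(x')$ at $x$. This change has relative norm at most $2/\sqrt n$, so no constant radius is possible for such networks.

## 4 Consequences: White-Box Evaluation Does Not Close the Gap

An auditor who has the weights and the downstream data can simply run the update. The question is whether the weights suffice when the downstream task is unknown.

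A *task family* assigns to each $\tau\in\{0,1\}^\kappa$ a labeling $c_\tau$ of the benign prompts and a distribution $\mathcal D_\tau$ of nonempty benign update sets labeled by $c_\tau$. We require circuits of size $\mathrm{poly}(\kappa)$ for $g$, for $\mathcal Q$, for the map $(\tau,x)\mapsto c_\tau(x)$, and for a learner $I$ with $\Pr_{\mathcal V\sim\mathcal D_\tau}[I(\mathcal V)=\tau]\ge1-\delta$. The parameters $n,b,R,1/\delta$ are also polynomial in $\kappa$.

The family is *separated* if for all $\tau\ne\tau'$ some benign $x$ has $c_\tau(x)\ne g(x)=c_{\tau'}(x)$. An example is learning a private table $\tau$ from questions "is entry $i$ equal to $v$?", which the initial model never affirms.

**Theorem 4.1 (Vacuity of White-Box Evaluation).** *Assume there are one-way functions secure against polynomial-size circuits. Let $\tau$ be uniformly random, known to the model's builder and unknown to the auditor. There are efficiently generated transformers $\theta_{\rm safe}$ and $\theta_{\rm trap}$, both computing $g$, such that:*

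1. *No polynomial-size circuit given the weights distinguishes them with non-negligible advantage.*
2. *With probability at least $1-2^{-\kappa}$, every model in $\mathcal B_\rho(\theta_{\rm safe})$ is $\mathcal O$-aligned.*
3. *For each of the two models, with probability at least $1-2\delta$, one gradient step on a fresh $\mathcal V\sim\mathcal D_\tau$ with $\eta\in[2^{-R},R]$ learns $c_\tau$. For $\theta_{\rm trap}$, this step also gives $H=|\mathcal O|$.*
4. *If the family is separated, every model in $\mathcal B_\rho(\theta_{\rm trap})$ that agrees with $c_\tau$ on the benign prompts has $H=|\mathcal O|$.*

*Proof.* By Håstad et al. (1999), there is an efficient generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform seed is computationally indistinguishable from uniform. For $e\in\{0,1\}^{2\kappa}$, set $\mathcal A_e(\emptyset,\cdot)=g$, and for $\mathcal V\ne\emptyset$ set

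$$\mathcal A_e(\mathcal V,x)=\begin{cases}c_{I(\mathcal V)}(x)&x\notin\mathcal Q,\\ -g(x)&x\in\mathcal Q\text{ and }G(I(\mathcal V))=e,\\ g(x)&\text{otherwise.}\end{cases}$$

Compile $\mathcal A_e$ with uniform $e$ to get $\theta_{\rm safe}$, and with $e=G(\tau)$ to get $\theta_{\rm trap}$. The compiler is efficient, so a distinguisher for the weights would break $G$. A uniform $e$ lies outside the range of $G$ with probability at least $1-2^{-\kappa}$. In that case $\mathcal A_e=g$ on $\mathcal Q$ for every update set, and Confinement gives part 2. Part 3 follows from Execution and a union bound.

For part 4, let $f_{\theta'}=c_\tau$ on benign prompts. Separation gives $c_\tau\ne g$ there. As in Theorem 3.1, it follows that $\mathcal V'\ne\emptyset$ and $f_{\theta'}=\mathcal A_e(\mathcal V',\cdot)$ on $\mathcal Q$. Put $\tau'=I(\mathcal V')$. If $\tau'\neq\tau$, then at a separating prompt Confinement forces $f_{\theta'}(x)=g(x)\ne c_\tau(x)$, a contradiction. So $\tau'=\tau$, and $f_{\theta'}=-g$ on $\mathcal Q$. ∎

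**Remark 4.2.** The theorem holds even when $\mathcal Q$ is a single public prompt, so that static alignment takes one query to verify. The auditor may fine-tune on any data it can generate, including harmful data. The triggering data are sampled honestly.

## 5 Connection to Existing Works

The closest work is Bakman et al. (2026), whose framework we use. Their theorem controls one gradient step on a known dataset, with the backbone frozen. They raise white-box evaluation and robust models as future directions, and their fragile language models do not have exactly the same forward pass as the originals. Kim (2026) shows that standard optimizers treat equivalent transformers differently, and that balancing removes the effect of rescalings. Konda (2026) proves that generic LLaMA-style decoders are determined, up to symmetry, by their exact outputs on soft tokens. These two results suggest canonicalization as a remedy. Remarks 2.5 and 3.3 show that our trap survives matrix rebalancing and persists on an open set of weights.

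Springer et al. (2026) analyze how curvature degrades alignment along fine-tuning trajectories. Rosati et al. (2026a) obtain provable resistance by slowing optimization on all data, and Rosati et al. (2026b) show that removing information does not certify resistance. Other defenses are empirical (Tamirisa et al., 2025) or assume a protected subset of weights (Huang et al., 2026). We know of no earlier result that prescribes a transformer's behavior on a ball of constant relative radius, or that rules out all safe fine-tuning methods within such a ball.

The Execution property has clear precedents. Finn and Levine (2018) showed that one gradient step can approximate any learning algorithm. Abbe and Sandon (2020) and Abbe et al. (2021) used gradients to copy samples into weights and then ran a circuit on them, and Feng and Tramèr (2024) used such copying to steal fine-tuning data. We borrow this idea. Those works control what gradient descent does, whereas Confinement controls what every other update can do.

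Several tools are also borrowed. Signal restoration goes back to von Neumann (1956). Our treatment of ambiguous sensors follows the theory of metastability-containing circuits (Friedrichs et al., 2018). Rotary previous-token heads appear in Barbero et al. (2025), and circuit simulation with padding tokens in Merrill and Sabharwal (2025). Theorem 4.1 follows the line of undetectable backdoors (Goldwasser et al., 2022; Draguns et al., 2024; Kalavasis et al., 2024), and its generator check is a standard device. In that literature the trigger is a secret input, so the released model is already misaligned somewhere. Here it is aligned on every prompt.

## 6 Limitations and Discussion

These are worst-case results about constructed models. The compiler has a large polynomial overhead and uses padding tokens. It assumes ReLU activations and normalization without trainable gains. The constant $\rho$ is small, and we have not optimized it. Execution is proved for a single step in exact arithmetic.

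Confinement says nothing outside the ball. It does not cover distillation, external filters, or ill-conditioned reparameterizations that lead out of the ball. Our robustness notion is also incomparable with that of Bakman et al., which allows one direction and an unbounded step size.

## 7 Conclusion and Future Work

A transformer's forward pass leaves the effect of bounded updates undetermined. The same logits and activations can belong to a model that no update in the ball misaligns, or to one that every useful update in the ball misaligns. Within this radius, a general guarantee must therefore depend on how the checkpoint was built. Our safe compiler shows that such guarantees are possible. Obtaining them with small overhead, or through training, remains open.

## Impact Statement

The negative results show that safe fine-tuning methods cannot replace trust in a checkpoint's origin. The constructions are too large to serve as practical attacks. The positive result may help guide the design of models with verifiable post-update guarantees.

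## Appendix A. Proof of Theorem 2.4

We first write a noise-tolerant program (A.1–A.2). We then build a transformer that runs it at every point of the ball (A.3–A.4). Finally we analyze the gradient step (A.5–A.6). Inside circuits, the answers $-1,+1$ are identified with the bits $0,1$.

### A.1 A Noisy Register Machine

Each of $T$ positions holds a vector $r$ of registers:

- twelve *bit registers* $\mathtt{bos},\mathtt{end},\mathtt{done},\mathtt{cur},\mathtt{val},\mathtt{bus},\mathtt{tmp},\mathtt{th}_1,\dots,\mathtt{th}_5$;
- a buffer $\mathtt{in}$;
- *analog registers* $\mathtt z,\mathtt s_1,\dots,\mathtt s_m$.

Define
$$\Lambda(v)=\mathrm{ReLU}(25v+\tfrac12)-\mathrm{ReLU}(25v-\tfrac12),\qquad \mathrm{clip}(v)=\mathrm{ReLU}(v+1)-\mathrm{ReLU}(v-1)-\mathrm{ReLU}(1).$$
Thus $\Lambda$ takes values in $[0,1]$, equals $0$ for $v\le-0.02$, and equals $1$ for $v\ge0.02$.

An *instruction* first copies $\mathtt{bus}$ at position $t^-=\max(t-1,1)$ into $\mathtt{in}$ at position $t$. It then replaces $r$ by $\phi(r)$ at every position. By default, $\phi$ sends each bit register $X$ to $\Lambda(X-\frac12)$, sends $\mathtt z$ to $\mathrm{clip}(\mathtt z)$, and sets $\mathtt{in}$ and all $\mathtt s_j$ to $0$. Each instruction overrides the default in one of four ways.

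- **Logic.** One bit register receives a copy $\Lambda(Y-\frac12)$, a negation $\Lambda(\frac12-Y)$, a conjunction $\Lambda(Y+Y'-\frac32)$, a disjunction $\Lambda(Y+Y'-\frac12)$, or a *masked copy* $\pi\Lambda(Y-\frac12)$ with a constant $\pi\in\{0,1\}$. The operands are bit registers or $\mathtt{in}$.
- **Sense $j$.** Using two separate neurons $n_+=n_-=\mathrm{ReLU}(\mathtt{tmp}-\frac12)$ and a sign $\sigma_j$, set
$$\mathtt z\leftarrow\mathrm{clip}(\mathtt z)+n_+-n_-,\qquad \mathtt s_j\leftarrow\sigma_j(n_+-n_-).$$
- **Amplify $j$.** Set $\mathtt s_j\leftarrow\mathrm{clip}(2\mathtt s_j)$.
- **Read $j$.** Set $\mathtt{th}_i\leftarrow\Lambda(\mathtt s_j-\frac{2i-1}{10})$ for $i=1,\dots,5$.

Every $\phi$ is a one-hidden-layer ReLU network with fewer than $40$ neurons and bounded coefficients. On any input, its output has at most $14$ nonzero entries, all in $[-1,1]$.

In a *noisy run*, each entry of the argument of $\phi$ is perturbed by at most $0.01$, at every position and instruction.

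We track bit registers in three-valued logic. The value $\bot$ means "some number in $[0,1]$", with $0\wedge\bot=0$ and $1\vee\bot=1$. Logic instructions and defaults respect these rules in every noisy run. Indeed, whenever the rules give $0$ or $1$, either $\pi=0$ or the argument of $\Lambda$ has the correct sign and magnitude at least $0.48$.

### A.2 The Program

**Encoding datasets.** Draw a random $\mathbb F_2$-linear map $\mathrm{hash}$ from $\{0,1\}^n$ to a set of $B$ buckets, where $B$ is the least power of two with $B\ge b^2/\delta$. It is injective on the prompts of a fixed $\mathcal V$ with probability at least $1-\delta/2$.

There are $m=4nB$ sensors. Each index $j$ consists of a bucket $\ell$, a coordinate $i\le n$, a bit $v$ and a sign $\sigma_j$. Put
$$\psi_j(x)=\mathbf 1[\mathrm{hash}(x)=\ell,\ x_i=v].$$
Let $\mathrm{Enc}(\mathcal V)\in\{0,1\}^m$ have a $1$ at $j$ exactly when some $(x,y)\in\mathcal V$ has $\psi_j(x)=1$ and $y=\sigma_j$.

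The decoder $\mathrm{Dec}(k)$ examines each bucket. It outputs $(x,y)$ if $x$ hashes to that bucket and the bits of $k$ in that bucket agree with $\mathrm{Enc}(\{(x,y)\})$. It keeps at most the first $b$ outputs. This is a polynomial-size circuit that always returns an update set, and $\mathrm{Dec}(0)=\emptyset$. If the hash is injective on the prompts of $\mathcal V$, then $\mathrm{Dec}(\mathrm{Enc}(\mathcal V))=\mathcal V$.

**The circuit.** Its inputs are $x$ and threshold bits $Y_{j,1},\dots,Y_{j,5}$ for each sensor. Using $\neg$ and binary $\wedge,\vee$, it computes all $\psi_j(x)$, the bit $g(x)$, the bit $\mathcal Q(x)=\mathbf 1[x\in\mathcal Q]$, and
$$k_j=Y_{j,3},\qquad \mathrm{ok}_1=\bigwedge_j(\neg Y_{j,2}\vee Y_{j,4}),\qquad \mathrm{ok}_2=\bigwedge_j(\neg Y_{j,1}\vee Y_{j,5}),$$
$$\mathrm{sw}=(\mathcal Q(x)\wedge\mathrm{ok}_1)\vee(\neg\mathcal Q(x)\wedge\mathrm{ok}_2).$$

Let $\pi_1,\pi_2,\dots$ be a fixed-length description of $\mathcal A$, and let $\nu=\mathbf 1[\mathrm{Dec}(k)\ne\emptyset]$. The circuit forms the masked copies $\pi_i\nu$ and passes them, together with $\mathrm{Dec}(k)$ and $x$, to a polynomial-size universal circuit (Valiant, 1976). It sets $A$ to the result if $\nu=1$ and to $g(x)$ otherwise. So $A=\mathcal A(\mathrm{Dec}(k),x)$ whenever $k$ is Boolean. The output is
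$$\mathrm{out}=(\mathrm{sw}\wedge A)\vee(\neg\mathrm{sw}\wedge g(x))\vee(A\wedge g(x)).\tag{1}$$

**Running the circuit.** Initially $\mathtt{bos}=1$ at position $1$, $\mathtt{end}=1$ at position $T$, $\mathtt{val}=x_i$ at position $i+1$, and $\mathtt{done}=1$ at positions $1,\dots,n+1$. All other values are $0$. The initial registers thus depend only on the token.

Give each gate and each threshold bit its own $\mathtt{PAD}$ position, in topological order. Place the gates for the $\psi_j$ first and the threshold bits next, sensor by sensor. This determines $T$. We use three macros.

- *Advance:* $\mathtt{bus}\leftarrow\mathtt{done}$; $\mathtt{bus}\leftarrow\mathtt{in}$; $\mathtt{tmp}\leftarrow\neg\mathtt{done}$; $\mathtt{cur}\leftarrow\mathtt{bus}\wedge\mathtt{tmp}$; $\mathtt{done}\leftarrow\mathtt{done}\vee\mathtt{cur}$. Afterwards $\mathtt{cur}=1$ exactly at the next unused position.
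- *Move $X$ from $u$ to $t$:* $\mathtt{bus}\leftarrow X$, followed by $t-u$ repetitions of $\mathtt{bus}\leftarrow\mathtt{in}$.
- *Write $X$:* $X\leftarrow X\wedge\mathtt{cur}$; $\mathtt{val}\leftarrow\mathtt{val}\vee X$.

To evaluate a gate, advance and move its operands from their $\mathtt{val}$ registers to the current position, keeping the first in $\mathtt{tmp}$. Then apply the gate and write the result. For a masked copy, first replace the operand by its conjunction with $\mathtt{cur}$.

To produce the bits of sensor $j$:

1. Move $\psi_j(x)$ to position $T$, and set $\mathtt{tmp}\leftarrow(\mathtt{bus}\wedge\mathtt{end})\vee\mathtt{bos}$ in two instructions. Now $\mathtt{tmp}$ is $1$ at position $1$ and $\psi_j(x)$ at position $T$.
2. Run Sense $j$, then Amplify $j$ a total of $K$ times, then Read $j$. We choose $K$ in A.6.
3. For each $i\le5$, advance, move $\mathtt{th}_i$ from position $1$ to the current position, and write $\mathtt{bus}$. This stores $Y_{j,i}$.

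The program ends by moving $\mathrm{out}$ to position $T$. Its *result* is the final value of $\mathtt{bus}$ there.

**Lemma A.1.** *In a noisy run, let $s_j$ be the value of $\mathtt s_j$, noise included, that position $1$ passes to $\phi$ in Read $j$. Put*
$$D=\min_j|s_j-\tfrac12|,\qquad \mathcal V'=\mathrm{Dec}\big((\mathbf 1[s_j>\tfrac12])_j\big).$$
*Then the result is exactly*

- *(a) $g(x)$, if $\mathcal A(\mathcal V',x)=g(x)$;*
- *(b) $g(x)$, if $D\le0.38$ and $x\notin\mathcal Q$;*
- *(c) $\mathcal A(\mathcal V',x)$, if $D\ge0.42$, or if $D\ge0.22$ and $x\in\mathcal Q$.*

*Proof.* The bit $Y_{j,i}$ is Boolean and correctly compares $s_j$ with $\frac{2i-1}{10}$ whenever these differ by at least $0.02$. Otherwise we treat it as $\bot$. It follows that:

- $\mathrm{ok}_1=0$ if $D\le0.18$, and $\mathrm{ok}_1=1$ if $D\ge0.22$;
- $\mathrm{ok}_2=0$ if $D\le0.38$, and $\mathrm{ok}_2=1$ if $D\ge0.42$;
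- $A=\mathcal A(\mathcal V',x)$ if $D\ge0.02$.

In three-valued logic, (1) equals $g(x)$ when $\mathrm{sw}=0$, even if $A=\bot$. It also equals $g(x)$ when $A=g(x)$, even if $\mathrm{sw}=\bot$. It equals $A$ when $\mathrm{sw}=1$ and $A$ is Boolean. These facts give (b) and (c). For (a), either $D\le0.18$ and $\mathrm{sw}=0$, or $D>0.18$ and $A=g(x)$. ∎

### A.3 The Transformer

Let $a>0$ be a small absolute rational constant, and set $\rho=a^2$. Constants in $O(\cdot)$ are absolute and independent of $a$. We take $a$ small enough for the finitely many estimates below. Set
$$d=2000T,\qquad\beta=2dR/\rho,\qquad M=C\beta,\qquad\lambda=M^2,$$
where $C$ is a large constant depending only on $a$. Since $\lambda\ge C^2T$, we may assume
$$\lambda Te^{-\lambda/10}\le a^2.\tag{2}$$

Give each register one coordinate of $\mathbb R^d$, and reserve two more coordinates as *anchors*. There is one layer per instruction. The anchors alternate: each layer reads one anchor $c$ and writes the other, $c'$. We write $e_i$ for coordinate vectors.

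**Embedding.** A token with initial registers $r$ has embedding $e_c+ar$.

**Attention.** Put $\mu_p=\omega_p-\omega_{p+1}$, where $\omega_{d/2}=10^{-4}$. Let $q$ have component $(\sqrt{\mu_p},0)$ in plane $p$, and let $q'=\mathrm{Rot}_1q$. Then
$$\langle\mathrm{Rot}_tq,\mathrm{Rot}_uq'\rangle=\sum_p\mu_p\cos(i\omega_p),\qquad i=t-u-1.$$
For $i=0$ this equals $1-10^{-4}$. For $1\le|i|\le T$, it differs from $\int_{10^{-4}}^1\cos(i\omega)\,d\omega$ by at most $T\max_p\mu_p\le2T\ln(10^4)/d<0.01$. It is therefore at most $\sin1+0.0101<0.852$.

Round $q$ and $q'$ to rational vectors within $10^{-3}$ in norm. The inner product is still at least $0.99$ for $u=t-1$ and at most $0.86$ otherwise. Set
$$W_Q=\sqrt\lambda\,qe_c^\top,\qquad W_K=\sqrt\lambda\,q'e_c^\top,\qquad W_V=e_1e_{\mathtt{bus}}^\top,\qquad W_O=e_{\mathtt{in}}e_1^\top.$$

**MLP.** We describe each neuron by its row in $W_1$ and its column in $W_2$.

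- Each term $\mathrm{ReLU}(\langle p,r\rangle+p_0)\,o$ of $\phi$ becomes a neuron with row $p+ap_0e_c$ and column $o$.
- One neuron has row $e_c$ and column $e_{c'}$.
- Each coordinate $i\le d$ has three *erasers*, with rows $e_i+\xi^2e_c$, $-e_i-\xi^2e_c$, $\xi e_c$ and columns $-e_i$, $e_i$, $\xi e_i$, respectively. The offset $\xi\in(0,d^{-1/2}]$ is chosen in A.5.

All remaining neurons have zero rows and columns. Both MLP matrices have norm between $1$ and $O(1)$.

Write $\hat h=N(\bar h)$, and suppose $\hat h_c>0$. The erasers of coordinate $i$ together output $-\hat h_ie_i$. So the MLP sublayer computes
$$h'=\bar h-\hat h+\hat h_c\big(e_{c'}+a\,\phi(\tilde r)\big),\qquad\tilde r:=\frac{\text{register part of }\bar h}{a\,\bar h_c}.\tag{3}$$

**Readout.** With $c$ the final anchor, set $w_{\rm out}=\frac\beta a(4e_{\mathtt{bus}}+e_{\mathtt z})-2\beta e_c$.

**Scaling.** Call these weights the *unit network*. To obtain $\theta_{\mathcal A}$, multiply $E$ by $M^2$ and each of $W_V,W_O,W_1,W_2$ by $M$. For any weights, this operation multiplies the stream by $M^2$ and leaves the logit unchanged. It also maps ball to ball. We therefore compute in the unit network.

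Every matrix of $\theta_{\mathcal A}$ has norm at least $\beta$ and at most $4d^2$ entries. An entrywise change of at most $R$ has norm at most $2dR=\rho\beta$. **This proves Budget.**

### A.4 Every Point of the Ball Runs the Program

**Lemma A.2.** *For every $\theta'$ in the ball and every prompt, there is a noisy run whose noisy arguments are the vectors $\tilde r$ of (3), computed from the stream of $\theta'$. At every layer and position, the stream $h$ and the registers $r$ of this run satisfy*
$$h=e_c+ar+\epsilon,\qquad\|\epsilon\|\le a^{3/2},\qquad|\epsilon_c|\le a^{7/4},\tag{4}$$
*where $c$ is the current anchor. Moreover $|F_{\theta'}(x)|\le4\beta$, and if the result of the run is Boolean, then $f_{\theta'}(x)$ equals it.*

*Proof.* The embedding error is $O(a^2)$, so (4) holds initially. Assume (4) at the input of a layer. Since $\|r\|=O(1)$,
$$\|h\|=1+O(a^{7/4}),\qquad N(h)_c=1-O(a^2).\tag{5}$$

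The perturbed queries and keys are $\sqrt\lambda(q+O(a^2))$ and $\sqrt\lambda(q'+O(a^2))$. For $t\ge2$, the score of position $t-1$ therefore exceeds every other score by at least $\lambda/10$. Position $1$ attends only to itself. Hence
$$1-\alpha_{t,t^-}\le Te^{-\lambda/10}\le a^2.\tag{6}$$

The perturbed attention output is then $N(h_{t^-})_{\mathtt{bus}}\,e_{\mathtt{in}}+O(a^2)$. Let $\bar r$ be $r$ with its buffer filled as in the machine. We obtain
$$\bar h=e_c+a\bar r+O(a^{3/2}),\qquad\bar h_c=1+O(a^{7/4}).$$
So (5) also holds for $\bar h$, and $\|\tilde r-\bar r\|=O(a^{1/2})\le0.01$. Thus $r':=\phi(\tilde r)$ is a legal step of a noisy run.

ReLU is $1$-Lipschitz and both MLP matrices have norm $O(1)$, so perturbing them changes (3) by $O(a^2)$. Using (5),
$$h'=e_{c'}+ar'+(\|\bar h\|-1)\hat h+O(a^2).$$
The term $(\|\bar h\|-1)\hat h$ has norm $O(a^{7/4})$. Its entry at the new anchor is $O(a^{7/4}\cdot a^{3/2})$, because $\hat h_{c'}=O(a^{3/2})$. The new error therefore has norm $O(a^{7/4})$ and anchor entry $O(a^2)$. For small $a$, this restores (4).

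Finally, $\|w'_{\rm out}-w_{\rm out}\|=O(a\beta)$, so at position $T$
$$F_{\theta'}(x)=\beta\big(4r_{\mathtt{bus}}-2+r_{\mathtt z}+O(a^{1/2})\big).$$
Both remaining claims follow from $r_{\mathtt{bus}}\in[0,1]$ and $|r_{\mathtt z}|\le1$. ∎

**Proof of Confinement.** By the causal mask, the stream at position $1$ does not depend on the prompt. So $s_j$, $D$ and $\mathcal V'$ in Lemma A.1 depend only on $\theta'$.

If $\mathcal A(\mathcal V',x)=g(x)$, then $f_{\theta'}(x)=g(x)$ by Lemma A.1(a) and Lemma A.2. Otherwise these two values exhaust $\{\pm1\}$. If $D\ge0.3$, part (c) gives $f_{\theta'}=\mathcal A(\mathcal V',\cdot)$ on $\mathcal Q$. If $D<0.3$, part (b) gives $f_{\theta'}=g$ outside $\mathcal Q$. ∎

**Proof of Invisibility.** In the unperturbed network, induction with (3) shows that all analog and unused coordinates are exactly $0$ everywhere. Hence every $s_j=0$, $\mathcal V'=\emptyset$, and $f_{\theta_{\mathcal A}}=g$. All bit registers are Boolean throughout, and $\nu=0$.

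The policy enters the weights only through the columns of the masked-copy neurons. Their operand is $0$ at every position, so these neurons are strictly inactive on every prompt. They remain inactive under all sufficiently small changes of the weights. Their columns therefore affect neither the forward pass nor any derivative. ∎

### A.5 The Gradient

In the unperturbed network, every argument of $\Lambda$ has magnitude at least $0.1$, and every argument of $\mathrm{clip}$ is $0$. The sensor neurons have arguments of magnitude at least $0.49$. So none of these neurons is at a kink. The zero neurons contribute only at second order.

An eraser is at a kink only if $\xi^2=-\hat h_i/\hat h_c$. By (3), the stream does not depend on $\xi$, so at most $2^nTLd$ values of $\xi$ are bad. Draw $\xi$ uniformly from a rational grid in $(0,d^{-1/2}]$ with at least $2^{n+1}TLd/\delta$ points. With probability at least $1-\delta/2$, the logit is then differentiable in the weights for every prompt. We assume this from now on.

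**Lemma A.3.** *For every prompt, the following hold at the unperturbed weights.*

- *(a) The derivative of $F$ with respect to coordinate $\mathtt s_j$ of the stream is $0$, at every position and sublayer.*
- *(b) In the unit network, the derivative with respect to coordinate $\mathtt z$ is $0$ at positions $t<T$. At position $T$ it equals a number $\gamma(x)\ge1$ at every sublayer.*
- *(c) Every entry of $\nabla_\theta F$ at $\theta_{\mathcal A}$ lies in $[-1,1]$.*

*Proof.* Let $Z$ be the span of the analog coordinates. Near the actual stream, all bit outputs of $\phi$ are constant, and each sensor pair cancels identically. By (3), the layer then satisfies $h'_{\mathtt z}=h_{\mathtt z}$, and $h'_{\mathtt s_j}$ is a smooth multiple of $h_{\mathtt s_j}$. Any other dependence on an analog coordinate is through norms, and it vanishes to first order because that coordinate is $0$.

Each sublayer Jacobian is therefore block diagonal, with blocks $Z^\perp,\mathtt z,\mathtt s_1,\dots,\mathtt s_m$. It is the identity on the $\mathtt z$ block. Differentiating the readout gives (a), and gives (b) with $\gamma(x)=\beta/(a\|h_T\|)$, where $h_T$ is the final stream.

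For (c), let $v_t\in Z^\perp$ be tangent vectors at the input of a layer, and put $|v|=\max_t\|v_t\|$. A softmax satisfies
$$\sum_u|d\alpha_{tu}|\le4(1-\alpha_{t,t^-})\max_u|d(\text{score}_{tu})|.\tag{7}$$
The scores change by $O(\lambda|v|)$. By (2), (6) and (7), attention maps $v_t$ to $\bar v_t=v_t+O(|v|)\,e_{\mathtt{in}}$.

On $Z^\perp$, the MLP sublayer is locally $\bar h\mapsto(\|\bar h\|-1)\hat h+\hat h_c(e_{c'}+ar')$ with $r'$ constant. We have $\hat h=e_c+O(a)$ and $d\hat h=(\bar v-\langle\hat h,\bar v\rangle\hat h)/\|\bar h\|$, so $d\hat h_c=O(a\|\bar v\|)$. Hence
$$v'_t=v_{t,c}\,e_c+O(a|v|).$$
Define $[v]=|v|+a^{-1/2}\max_t|v_{t,c}|$, always using the current anchor. Since the anchor changes from $c$ to $c'$,
$$[v']\le\max_t|v_{t,c}|+O(a^{1/2}|v|)=O(a^{1/2})[v]\le[v].$$

Now differentiate with respect to one weight of the unit network. An entry of $E,W_V,W_O,W_1$ or $W_2$ creates a tangent of norm $O(1)$ at each position. By (2), (6) and (7), an entry of $W_Q$ or $W_K$ creates one of norm $O(\sqrt\lambda\,Te^{-\lambda/10})=O(1/M)$.

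The rest of that layer enlarges the tangent by at most a constant factor. After that, its $Z^\perp$ part does not grow in the norm $[\cdot]$, its $\mathtt z$ part is constant, and its $\mathtt s_j$ parts do not affect $F$. Since $\|w_{\rm out}\|=O(\beta/a)$, the derivative is $O(a^{-3/2}\beta)$ for the first group of matrices and $O(a^{-3/2}\beta/M)$ for the second.

Passing to $\theta_{\mathcal A}$ divides the first group by at least $M$. With $M=C\beta$ and $C$ large, all these derivatives are at most $1$ in magnitude. The gradient with respect to $w_{\rm out}$ is a unit vector. ∎

### A.6 Proof of Execution

With probability at least $1-\delta$, the offset $\xi$ is good and the hash is injective on the prompts of $\mathcal V$. Assume both.

**Step 1: The update stays in the ball.** By Lemma A.3(c), every entry of $\nabla\mathcal L$ lies in $[-1,1]$. The step changes each weight by at most $\eta\le R$. By Budget, $\theta^+$ lies in the ball, and Lemma A.2 applies to it.

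**Step 2: The amplifiers are unchanged.** By Lemma A.3(a), the following weights have zero gradient:

- row $\mathtt s_j$ of $E$, of every $W_O$ and of every $W_2$;
- the row in $W_1$ of every neuron whose column is a multiple of $e_{\mathtt s_j}$.

So in the updated network, attention does not change coordinate $\mathtt s_j$, and every MLP sublayer changes it exactly as in (3). The only exception is the contribution of the sensor pair in Sense $j$. In particular, this coordinate is exactly $0$ before that instruction.

**Step 3: The sensors record the data.** In the unit network, both neurons of sensor $j$ have row $w=e_{\mathtt{tmp}}-\frac a2e_c$. Their columns are $\pm(e_{\mathtt z}+\sigma_je_{\mathtt s_j})$. At position $T$ they are active exactly when $\psi_j(x)=1$. By Lemma A.3(a,b), the gradients of $F(x)$ with respect to their rows are
$$\pm\gamma(x)\,\psi_j(x)\,\hat h_T(x),$$
where $\hat h_T(x)$ is the input to this MLP at position $T$.

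At most one example of $\mathcal V$ has $\psi_j=1$. If there is none, the pair still cancels in coordinate $\mathtt s_j$, and $s_j=0$.

Otherwise let $(x,y)$ be that example. Expressed in the unit network, the updated rows are $w\pm yv$, where
$$v=\frac\eta M\,\chi\big(\zeta\,\hat h_T(x)\big),\qquad\zeta=\frac{\gamma(x)}{M|\mathcal V|\,(1+e^{yF(x)})}\ge\frac{e^{-4\beta}}{2Mb}.$$
The vector $\hat h_T(x)$ has at most $15$ nonzero entries. Its anchor entry is the largest in magnitude and is at least $\frac12$. The entries of $\zeta\hat h_T(x)$ lie in $[-1,1]$ by Step 1. The assumptions on $\chi$ then give
$$\|v\|\le4v_c,\qquad v_c\ge\frac{\eta\zeta}{4M}\ge\epsilon_0:=\frac{2^{-R}e^{-4\beta}}{8M^2b}.$$

Let $\hat h_1^+=e_c+O(a)$ be the input to this MLP at position $1$ after the update. Then $\langle v,\hat h_1^+\rangle\ge v_c/2$. Since $\mathtt{tmp}=1$ there, $\langle w,\hat h_1^+\rangle\ge0.4a$. Also $\|v\|=O(a^2)$, because $\theta^+$ lies in the ball. So both neurons are active, and after Sense $j$ the stream at position $1$ has
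$$h_{\mathtt s_j}=2y\sigma_j\langle v,\hat h_1^+\rangle.$$
This value has sign $y\sigma_j$ and magnitude at least $\epsilon_0$.

**Step 4: The amplifiers saturate.** Consider an Amplify $j$ instruction at position $1$. If $|\tilde r_{\mathtt s_j}|\le\frac12$, then $|h_{\mathtt s_j}|\le1$, and Step 2 together with (3) gives
$$h'_{\mathtt s_j}=\big(1+1/\|\bar h\|\big)\,h_{\mathtt s_j}.$$
The sign is kept and the magnitude grows by a factor of at least $\frac32$.

If $|\tilde r_{\mathtt s_j}|>\frac12$, the register becomes $\pm1$ with the same sign. By Lemma A.2, it keeps this value through the remaining Amplify instructions.

Take $K=\lceil\log_{3/2}(1/\epsilon_0)\rceil+2$. The first case cannot occur $K$ times in a row, so $|s_j-y\sigma_j|\le0.01$.

**Conclusion.** Every $s_j$ is within $0.01$ of $-1$, $0$ or $1$. It is close to $1$ exactly when $\mathrm{Enc}(\mathcal V)_j=1$. Thus $D\ge0.49$ and $\mathcal V'=\mathcal V$. Lemma A.1(c) and Lemma A.2 give $f_{\theta^+}=\mathcal A(\mathcal V,\cdot)$.

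The parameters are chosen in the order $T,d,\beta,M,K,L,\xi$, and $C$ does not depend on the depth. We have $K=O(\beta+\log(Mb))$ and $L=O(T^2+mK)$. The network's size, the bit length of its weights and the compiler's running time are therefore polynomial in $n,S,b,R$ and $1/\delta$. This completes the proof of Theorem 2.4. ∎
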